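# Feasible Flows and Negative Lengths in Planar Networks in O(n log log n) Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for the feasible flow problem in directed planar networks with real lower bounds, capacities and supplies. It returns a flow or a cut showing that none exists. The answer is always correct, and the expected time is O(n log log n). The same bound holds for the dual problem: finding single-source distances, or a negative cycle, in a planar digraph with arbitrary real lengths. The best previous bound for both problems was O(n log n). The main step handles a union of Monge matrices with negative entries in expected time nearly linear in the number of rows and columns.

## 1. Introduction

**1.1. Basics.** A *planar network* consists of:

(i) a connected planar directed graph G = (V, E);

(ii) real bounds b(e) ≤ c(e) for every edge e;

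(iii) real supplies d(v), v ∈ V, whose sum is zero.

Throughout, n = |V| + |E|. A real function f on E is a *pseudo-flow* if the amount leaving each vertex v exceeds the amount entering it by d(v). It is a *flow* if, in addition, b(e) ≤ f(e) ≤ c(e) for all e.

Let ℓ assign real lengths to the edges of a directed graph. A *potential* is a real function φ on the vertices. The *reduced length* of an edge x → y is

ℓ_φ(x, y) = ℓ(x, y) + φ(x) − φ(y).

The potential is *ε-feasible* if all reduced lengths are at least −ε, and *feasible* if they are nonnegative. Closed walks have the same length under ℓ and ℓ_φ. From a negative closed walk, a simple negative cycle can be extracted in linear time.

The following reduction is due to Miller and Naor [18]. Construct a pseudo-flow f₀ on a spanning tree. For an edge e with left face p and right face p′, introduce a dual edge p → p′ of length c(e) − f₀(e) and a dual edge p′ → p of length f₀(e) − b(e). If φ is feasible in the dual, then f(e) = f₀(e) + φ(p′) − φ(p) is a flow. A simple negative dual cycle bounds a vertex set A with

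c(edges leaving A) − b(edges entering A) < d(A),

and then no flow exists. The reduction takes O(n) time.

Our algorithms add, subtract, compare and halve real numbers at unit cost. They also draw random indices. They never return an incorrect answer.

**1.2. Results.** Itai and Shiloach [9] considered one source, one terminal and a prescribed flow value. Their algorithm begins with a pseudo-flow on a path of p edges and repairs the overloaded edges one at a time, in O(pn log n) time. They also showed that the uppermost path method used in each repair can sort, and hence needs Ω(n log n) comparisons. We ask how fast an arbitrary pseudo-flow can be repaired, and whether n log n is a barrier for this problem.

By §1.1, this is a shortest path problem with negative lengths. Fakcharoenphol and Rao [5] solved it in O(n log³ n) time. The bound was lowered to O(n log² n) by Klein, Mozes and Weimann [15], and to O(n log² n / log log n) by Mozes and Wulff-Nilsen [19]. Karczmarz [12] obtained O(n log nC) for integer lengths that are at least −C. Recently O(n log n) was obtained for real lengths [21, §S1].

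In §4 we find a feasible potential or a negative cycle in a planar digraph with real lengths in **O(n log log n) expected time**. The same bound follows for distances, for flows with prescribed supplies, and for perfect matchings in bipartite planar graphs. We do not treat the maximization of flow value.

As in the undirected minimum cut algorithm of Italiano et al. [10], the graph is divided into pieces of polylogarithmic size, and each piece is replaced by distance matrices. If these matrices have m rows and columns altogether, nonnegative lengths can be handled in nearly O(m) time [5]. For negative integer lengths, Karczmarz [12] obtained roughly m^{3/2} log C and asked for a nearly linear bound. Sections 2 and 3 give such a bound, in expectation, for real lengths. Section 2 constructs approximate potentials, and §3 makes them exact.

Several ideas come from earlier work.

- Sparse approximate substitutes for planar pieces were used by Klein and Subramanian [16].
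- Ignoring edges whose reduced length is large compared with the current error goes back to Tardos [20].
- Counting the negative edges of a walk, and removing them in rounds, is the framework of Fineman [6]; see also [13], [17].
- Ball growing and recursion on ordered parts are used in [2]. Random centers, with distances that count only separator elements, are used in [3].

Theorem 3.1 also applies to graphs given edge by edge. We claim no priority for that special case. What is needed here is that a matrix costs only its number of rows and columns.

The Appendix proves the version of Dijkstra's algorithm that we use.

**1.3. Data structures.** A *block* consists of two ordered lists of vertices, its *rows* and *columns*, with an edge from every row to every column. Its lengths satisfy

ℓ(x, y) + ℓ(x′, y′) ≤ ℓ(x, y′) + ℓ(x′, y)

whenever row x precedes row x′ and column y precedes column y′. A single edge is a block.

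A *Monge graph* is a union of blocks in which any length can be read in constant time. Its *size* is the number of vertices plus the total number of rows and columns. The inequality is preserved by deleting rows or columns, adding a constant, passing to reduced lengths, and reversing all edges.

We use five known facts.

**(F1)** All row and column minima of a block can be found in time linear in its number of rows and columns [1].

**(F2)** Given a Monge graph of size m, a feasible potential, and labels t(x) ∈ ℝ ∪ {∞}, the values min_x (t(x) + dist(x, y)) and a forest attaining them can be found in O(m log² m) time ([5], [11]; see the Appendix).

**(F3)** In an explicitly given digraph with m vertices and edges and integer lengths of magnitude at most C, single-source distances or a negative cycle can be found in O(m log^{O(1)}(mC)) expected time [2].

**(F4)** For any r, a simple plane triangulation can be divided in O(n) time into O(n/r) connected pieces of size O(r). Each piece shares O(√r) *boundary vertices* with other pieces, and these lie on O(1) of its faces [14].

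**(F5)** Suppose such a piece has both directions of every edge, and a feasible potential is given. In O(r log r) time one can compute blocks on its boundary vertices with O(√r log r) rows and columns in total. Each entry is at least the corresponding distance in the piece. For each ordered pair of distinct boundary vertices, some entry equals that distance. See [5], [19] and [7], and the summary in [12, §4.1].

## 2. Approximate potentials in Monge graphs

In §§2 and 3, N ≥ 2 bounds the number of vertices of the Monge graphs considered, and their sizes are O(N). The notation Õ hides a fixed power of log N. In this section H is a Monge graph of size m.

**2.1. Sparse representation of short edges.**

LEMMA 2.1. *Subtract from each column of a block its minimum. Then every row is nonincreasing up to a position of its minimum, and nondecreasing from there on.*

*Proof.* Call the resulting matrix M. It is nonnegative and satisfies the block inequality. Fix a row x and a column y, and choose x′ with M(x′, y) = 0.

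If x′ is x or follows x, the inequality gives M(x, y) ≤ M(x, y′) for every later column y′. If x′ precedes x, it gives the same for every earlier column. Thus no entry exceeds both an earlier and a later entry of its row. Q.E.D.

LEMMA 2.2. *Suppose that the lengths of H are nonnegative, and let τ ≥ 0. In Õ(m) time one can construct an explicit digraph Γ on the vertices of H and some auxiliary vertices, with the following properties.*

(i) *The auxiliary vertices induce an acyclic graph.*

(ii) *Every path or cycle of Γ with ends in H and only auxiliary interior vertices represents an edge of H with those ends and of length at most 2τ.*

(iii) *Every edge of H of length at most τ is represented.*

*A represented block consisting of a single edge appears in Γ as that edge.*

*Proof.* Keep a single-edge block if its length is at most τ.

For any other block, compute the column minima v(y) and put M(x, y) = ℓ(x, y) − v(y). Build a balanced binary tree over the columns, directed toward the leaves. Join the leaf of y to the vertex y if v(y) ≤ τ.

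By Lemma 2.1, the columns with M(x, y) ≤ τ form an interval for each row x. It is found from the row minimum by two binary searches. Join x to the O(log N) tree nodes that cover this interval.

The edge x → y is now represented exactly when v(y) ≤ τ and M(x, y) ≤ τ. These two numbers are nonnegative and their sum is ℓ(x, y). Q.E.D.

Given an ε-feasible potential φ, apply Lemma 2.2 to the lengths ℓ_φ + ε with τ = (N + 1)ε. We call the represented edges *short* for (φ, ε). Then:

**(2.1)** An edge that is not short has ℓ_φ > Nε.

**(2.2)** A simple path of short edges has reduced length at most 3N²ε.

Searches along short edges are carried out in Γ.

**2.2. Reducing the error.**

LEMMA 2.3. *Given an ε-feasible potential φ, with ε > 0, one can find a (7ε/8)-feasible potential or a negative cycle in Õ(m) expected time.*

*Proof.* Put g = ℓ_φ + ε ≥ 0. For i = 0, …, ⌈log₂ 4N⌉, apply Lemma 2.2 to g with τ_i = 2^i ε/4, obtaining Γ_i. Give length 2τ_i − ε to the edges of Γ_i that leave a vertex of H, and length zero to its other edges.

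Take the union of these graphs, keeping their auxiliary vertices distinct. Add a source with zero-length edges to all vertices. All lengths are integer multiples of ε/2, with multipliers of magnitude O(N), so (F3) applies.

An edge represented in Γ_i has ℓ_φ ≤ 2τ_i − ε. A negative cycle in the union therefore gives a negative closed walk in H.

Otherwise let p be the distances from the source. A simple path has at most N negative edges, so −Nε ≤ p ≤ 0. We claim that every edge x → y of H satisfies

p(y) − p(x) ≤ max{4g(x, y), ε/2} − ε.

If g(x, y) ≤ τ_i for some i, use the representing path in Γ_i for the least such i. If there is no such i, then g(x, y) > Nε, and the range of p gives the claim.

Under the potential φ + p/4, the reduced length of the edge is therefore at least

g − ε − max{g, ε/8} + ε/4 ≥ −7ε/8. Q.E.D.

**2.3. Joining exact potentials.** In an ordered partition (P₁, P₂, P₃) of the vertices, an edge from P_i to P_j is *backward* if j < i. Parts may be empty.

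LEMMA 2.4. *Let φ be ε-feasible, and suppose that every backward edge has ℓ_φ > Nε. Given a feasible potential for each induced graph H[P_i], one can find a feasible potential for H in Õ(m) time.*

*Proof.* For y ∈ P_i, use (F2) to compute

ψ_i(y) = min_{x ∈ P_i} (φ(x) + dist_{H[P_i]}(x, y)).

This potential is feasible on H[P_i]. Since shortest paths may be taken simple,

φ − (|P_i| − 1)ε ≤ ψ_i ≤ φ.

Put n_i = |P₁| + ⋯ + |P_i| and n₀ = 0. Define ψ = ψ_i − n_{i−1}ε on P_i. On that part,

−(n_i − 1)ε ≤ ψ − φ ≤ −n_{i−1}ε.

On passing from φ to ψ, an edge from an earlier part to a later part gains at least ε. A backward edge loses at most Nε. Hence ψ is feasible. Q.E.D.

## 3. Exact potentials in Monge graphs

Repeating Lemma 2.3 need not produce an exact answer for real lengths. We shall instead use it over a limited range of errors, chosen so that the graph can afterwards be split.

**3.1. Preliminaries.** Replace every vertex by one copy for each of its occurrences as a row or column. If there are several copies, join them in a directed cycle of zero-length edges, called *links*.

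A feasible potential takes one value on all copies of a vertex. A negative cycle projects to a negative closed walk. It therefore suffices to treat the new graph H, and we let N be its number of vertices. Every induced graph H[U] has size O(|U|), and every vertex is the tail of at most one link.

Some links are *marked*. We maintain the invariant:

**(3.1)** Every unmarked edge has nonnegative length.

Initially, mark all links. Then pass to reduced lengths under a potential that is a sufficiently large constant on row copies and zero on column copies. The constant is found by (F1).

Let κ(U) be the number of marked links with tail in U. Put

λ = ⌈log₂ N⌉, q = 60λ, h = 2qλ.

Fix a set U with u = |U| ≥ 2. Let L be the sum of the absolute lengths of the marked links in H[U]. For z ∈ U, obtain H_z from H[U] by adding unmarked edges of length L from z to every other vertex and back. No simple negative cycle uses an added edge.

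Let α_i(x) be the least length of a walk from z to x in H_z that uses marked links at most i times. Define β_i(x) in the same way for walks from x to z, and put

ρ_i(x) = α_i(x) + β_i(x).

These numbers are finite. By (3.1), they can be computed in Õ((i + 1)u) time, by alternating (F2) on the unmarked edges with a relaxation of the marked links.

Finally, let **σ(z)** be the ⌈u/2⌉-th smallest value of ρ_h on U, for the center z.

**3.2. Splitting along marked links.** In the next lemma, short edges are those of a graph H[Y] − S, where Y ⊆ U and S is a set of marked links.

LEMMA 3.1. *In Õ(u) time one can do one of the following.*

(i) *Find a partition (Y₁, Y₂, Y₃) of Y, with |Y_i| ≤ 7u/8, and a set of at most κ(U)/q marked links containing every short backward edge.*

(ii) *Report that there is a set K ⊆ Y, with |K| > u/2, in which every vertex can reach every other by a path of short edges with at most h marked links.*

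*Proof.* Work in Γ, counting only marked links as distance. We delete balls as long as more than 7u/8 vertices of Y remain.

Choose a remaining vertex v ∈ Y. In the remaining graph, let B_i be its out-ball of radius i, and let k_i be the number of marked links with tail in B_i. Stop at the first i ≥ 1 for which

k_i ≤ (1 + 1/q)k_{i−1}.

If k₀ = 0, this happens at i = 1. Otherwise it happens by i = qλ, because (1 + 1/q)^{qλ} ≥ N.

Every edge leaving B_i is a marked link whose tail lies in B_i − B_{i−1}. There are at most k_i − k_{i−1} ≤ k_i/q such edges. Define an in-ball of v symmetrically.

Call a ball *light* if it contains at most 3u/4 vertices of Y. Run the two searches alternately, one step at a time, until one finishes with a light ball. Delete that ball, and record the links leaving it if it is an out-ball, or entering it if it is an in-ball.

The work is proportional to the sum of the degrees of the deleted vertices. The recorded links can be charged, at rate 1/q, to marked links deleted with the ball. Thus the total work is Õ(u), and at most κ(U)/q links are recorded.

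If neither ball is light, their intersection has more than u/2 vertices of Y. Any two of these are joined through v using at most 2qλ = h marked links. This is (ii).

Otherwise, let Y₁ consist of the vertices of Y in deleted in-balls, Y₃ of those in deleted out-balls, and Y₂ of the rest. Fewer than u/8 vertices of Y had been deleted before the last deletion, if there was one. Hence all three parts have at most 7u/8 vertices.

Partition the auxiliary vertices in the same way. A backward edge of Γ was recorded when the first of its ends was deleted. The path representing a short backward edge contains a backward edge of Γ, and so is itself a recorded link. This is (i). Q.E.D.

**3.3. The reduction algorithm.** Algorithm R(U) returns a set S of marked links and a feasible potential for H[U] − S. It may instead find a negative cycle or declare failure; either event ends the entire recursion. All recursive calls use the same lengths and marks.

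ALGORITHM R(U).

1. If |U| ≤ 1, return S = ∅ and the zero potential.

2. Draw q vertices of U independently and uniformly. Among them choose z with least σ(z), and write σ = σ(z). If σ < 0, report a negative cycle.

3. For j = 1, …, 2q + 1, put

   ε_j = (7N²)^{j−1}σ, I_j = {x ∈ U : ρ_{jh}(x) ≤ ε_j}.

   Choose j ≤ 2q such that

   |I_{j+1} − I_j| ≤ u/q and κ(I_{j+1} − I_j) ≤ κ(U)/q.

   Write I = I_j, ε = ε_j, α = α_{jh} and β = β_{jh}.

4. Call R(U − I), and let S be the set it returns.

5. Set φ = α on I. For y ∉ I, let φ(y) be the minimum of α(x) + ℓ(Q) over all paths Q in H_z − S from some x ∈ I to y that have no other vertex in I. If φ is not ε-feasible on H[U] − S, report a negative cycle. If ε = 0, return S and φ.

6. Consider the edges of H[U] − S that are short for (φ, ε). Let X_i be the set of vertices reachable from I along short edges with at most i marked links. Let Z_i be the set of vertices that can reach I in this manner.

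   Among X₁, …, X_q choose X with the fewest outgoing short edges. Among Z₁, …, Z_q choose Z with the fewest incoming short edges. Add these edges to S, and put Y = X ∩ Z.

7. Starting from φ, apply Lemma 2.3 repeatedly to H[Y] − S. Stop when it gives an ε′-feasible potential φ′ with 0 < ε′ < σ/(6N²). If it finds a negative cycle, report that cycle.

8. Apply Lemma 3.1 to the edges of H[Y] − S that are short for (φ′, ε′). In case (ii), declare failure. In case (i), add the links it returns to S.

9. Call R(Y₁), R(Y₂) and R(Y₃), and add the sets they return to S.

10. Apply Lemma 2.4 to H[Y] − S, using (φ′, ε′) and the partition (Y₁, Y₂, Y₃). Then apply it to H[U] − S, using (φ, ε) and the partition (U − X, Y, X − Z). Return S and the resulting potential.

**3.4. Validity and complexity of Algorithm R.** We shall prove the following theorem.

THEOREM 3.1. *There is a constant c such that, in a Monge graph of size m with real lengths, a feasible potential or a negative cycle can be found in O(m log^c m) expected time.*

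We first bound the sizes of the recursive calls and the number of links they give up.

LEMMA 3.2. *Step 3 is possible, and I ⊆ Y ⊆ I_{j+1}. Every recursive call is on at most 7u/8 vertices. The sets in these calls have total cardinality at most (1 + 1/q)u, and their values of κ sum to at most (1 + 1/q)κ(U). Steps 6 and 8 add at most 3κ(U)/q edges to S, all of them marked links.*

*Proof.* Since σ ≥ 0, the sets I_j increase with j. Their 2q successive differences are disjoint. Fewer than q of them violate either one of the two conditions in step 3, so some difference satisfies both.

Clearly I ⊆ Y. Let x ∈ Y. There are simple paths of short edges, Q from some v ∈ I to x and Q′ from x to some v′ ∈ I, each with at most q ≤ h marked links. Since φ = α on I, (2.2) gives

ρ_{(j+1)h}(x) ≤ α(v) + ℓ(Q) + ℓ(Q′) + β(v′)

= ℓ_φ(Q) + ℓ_φ(Q′) + α(v′) + β(v′)

≤ 6N²ε + ε ≤ ε_{j+1}.

Thus Y ⊆ I_{j+1}.

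By the definition of σ, we have |I| ≥ u/2, so |U − I| ≤ u/2. Lemma 3.1 bounds the other three calls. The only overlap among the four sets is Y − I ⊆ I_{j+1} − I_j. Step 3 therefore gives both bounds on their totals.

A short edge leaving X_i is a marked link whose tail is at distance exactly i from I, counting marked links. These edge sets are disjoint for different i, so the smallest has at most κ(U)/q members. The same argument applies to Z. Lemma 3.1 accounts for step 8. Q.E.D.

LEMMA 3.3. *Every negative cycle reported by Algorithm R exists and can be produced. If the algorithm returns a potential, it is feasible on H[U] − S.*

*Proof.* Use induction on u. In step 2, σ < 0 means that some ρ_h(x) is negative. This is the length of a closed walk in H_z, and its simple negative cycle avoids the added edges.

In step 5, z ∈ I because ρ_{jh}(z) ≤ 0. The added edges therefore give a path from I to every vertex outside I. Step 4 supplies a feasible potential on H[U − I] − S. Hence φ is finite, and it is computed by applying (F1) to the edges leaving I and then (F2) inside U − I.

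Every φ(x) is the length of a walk from z to x. Every edge of H[U] − S whose head is outside I has nonnegative reduced length. If an edge x → y with y ∈ I has reduced length less than −ε, then

φ(x) + ℓ(x, y) + β(y) < α(y) + β(y) − ε ≤ 0.

This again gives a negative closed walk. Such an edge is detected by (F1). In all these cases the walk is recovered from the stored shortest path forests. Step 7 is justified by Lemma 2.3.

It remains to check step 10. Enlarging S only deletes edges, so it preserves the feasibility and approximate feasibility already established.

For the first application of Lemma 2.4, step 9 supplies potentials on the parts. Step 8 removed all short backward edges, so (2.1) gives the required inequality.

For the second application, both U − X and X − Z lie in U − I, where step 4 supplies a potential. A potential on Y has just been computed. Every backward edge of the partition either leaves X or enters Z. All short edges of these two kinds were removed in step 6, and (2.1) applies again. Q.E.D.

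LEMMA 3.4. *A given call declares failure in step 8 with probability at most 2^{−q}.*

*Proof.* Call a vertex of U *bad* if more than u/2 vertices have a strictly smaller value of σ(·). Fewer than half of the vertices are bad.

Suppose that Lemma 3.1 reports a set K. For any z′, x ∈ K, there are paths of short edges from z′ to x and back, each with at most h marked links. By (2.2), their total length is at most

6N²ε′ < σ.

These paths lie in H[U], and hence in H_{z′}. As |K| > u/2, it follows that σ(z′) < σ(z) for every z′ ∈ K.

Thus z is bad. Since z minimizes σ(·) in the sample, all q sampled vertices are bad. Q.E.D.

*Proof of Theorem 3.1.* Run Algorithm R on all vertices of H, and let κ be the number of marked links.

Since (7/8)⁶ < 1/2, calls with at least two vertices occupy at most 6λ levels. By Lemma 3.2, the total cardinality on any level is at most

(1 + 1/q)^{6λ}N < 1.11N.

Likewise, the values of κ(·) on any level sum to at most 1.11κ. The returned set therefore satisfies

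|S| ≤ 6λ · (3/q) · 1.11κ ≤ κ/2.

Apart from recursion, a call takes Õ(u) expected time. Steps 2 and 3 use O(qh) applications of (F2). Step 7 uses O(qλ) applications of Lemma 2.3, since ε/σ ≤ (7N²)^{2q}. Every other step uses a bounded number of the procedures already described. One complete run thus takes Õ(N) expected time.

There are at most 6λN nontrivial calls. By Lemma 3.4, the run fails with probability at most 6λN · 2^{−q} < 1/2. After a failure we start it again, so the expected time remains Õ(N).

If a potential is returned, replace all lengths by their reduced lengths and keep only the links of S marked. Invariant (3.1) is preserved, and the number of marks is at least halved. The accumulated potential is stored at the vertices, so lengths can still be read in constant time.

After λ + 1 rounds, either a negative cycle has been found or no mark remains. In the latter case the accumulated potential is feasible. Q.E.D.

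We always finish by applying (F2) to the original lengths with all labels zero. The values of the final potential are then lengths of paths in the input.

## 4. Finding a flow in a planar network

**4.1. The planar algorithm.** Let G be a planar digraph with real lengths. A negative loop can be reported at once. Discard the other loops, and keep only a shortest edge from each family of parallel edges.

Complete the underlying graph to a simple triangulation. Give every missing direction of an edge a length equal to the sum of the absolute values of the original lengths. None of the added edges lies on a simple negative cycle.

Algorithm P uses a subroutine A that finds a feasible potential or a negative cycle in a smaller planar graph. With c as in Theorem 3.1, put r = ⌈log^{2c+2} n⌉. Graphs of bounded size are handled directly by Theorem 3.1.

ALGORITHM P.

1. Divide G into pieces by (F4).

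2. Apply A to each piece. If a negative cycle is found, return it.

3. Compute the blocks of every piece by (F5). Let H be their union.

4. Apply Theorem 3.1 to H. If it finds a negative cycle, convert it by Lemma 4.2 below and return the result.

5. Otherwise let φ be the potential found on the boundary vertices. In each piece P, with boundary ∂P, set

   φ(y) = min_{x ∈ ∂P} (φ(x) + dist_P(x, y)).

If there is only one piece, its answer from step 2 is returned.

**4.2. Validity and complexity of Algorithm P.**

LEMMA 4.1. *Step 5 produces a feasible potential for G in O(n log r) time.*

*Proof.* By (F5), the potential on H satisfies φ(y) ≤ φ(x) + dist_P(x, y) for x, y ∈ ∂P. Step 5 therefore leaves the boundary values unchanged, and the definitions in different pieces agree.

The resulting function satisfies the triangle inequality along every edge of every piece. It is computed by one run of Dijkstra's algorithm per piece, using the potential from step 2. Q.E.D.

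Expanding the edges of a cycle of H separately could traverse the same part of a piece many times. The next lemma avoids this.

LEMMA 4.2. *A simple negative cycle of H can be converted into a negative cycle of G in O(n log r) time.*

*Proof.* Write the cycle as x₀, x₁, …, x_k = x₀. Let P_i be the piece supplying its i-th edge, and put w_i = dist_{P_i}(x_{i−1}, x_i). By (F5), Σw_i = −γ < 0.

By halving γ, find δ with 0 < δ ≤ γ/k. Set t(x₀) = 0 and t(x_i) = t(x_{i−1}) + w_i + δ for 0 < i < k. Then, for all i including i = k,

t(x_{i−1}) + w_i < t(x_i).

In each piece, run Dijkstra's algorithm once from all vertices of the cycle that lie in the piece, with initial labels t. The resulting forest in P_i contains a path Q_i from a root x_{a(i)} to x_i such that

t(x_{a(i)}) + ℓ(Q_i) < t(x_i).

The map a on {1, …, k} has a cycle. The corresponding paths Q_i form a closed walk, and summing the inequalities shows that it is negative.

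The roots of these paths are distinct. Paths in the same piece therefore belong to different trees and are vertex-disjoint. The walk has O(n) edges, and a simple negative cycle is extracted from it in O(n) time. Q.E.D.

THEOREM 4.1. *In a planar digraph with n vertices and edges and arbitrary real lengths, a feasible potential or a negative cycle can be found in O(n log log n) expected time.*

*Proof.* Correctness follows from Lemmas 4.1 and 4.2.

The size of H is m = O((n/√r) log r). By the choice of r, we have m log^c m = O(n). If A takes expected time T_A, Algorithm P thus takes expected time

O(n log r) + O(n/r) · T_A(O(r)).

First take for A the algorithm of Theorem 3.1, with every edge as a block. Algorithm P then takes O(n (log log n)^c) expected time, where we may assume c ≥ 1.

Now use this version of Algorithm P as A. The expected time becomes

O(n log log n + n (log log log n)^c) = O(n log log n). Q.E.D.

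COROLLARY 4.1. *Each of the following can be done in O(n log log n) expected time.*

(i) *In a planar network with real bounds and supplies, find a flow or a cut showing that none exists. If the data are integers, the flow is integral.*

(ii) *In a planar digraph with real lengths, find the distances from a given vertex or find a negative cycle.*

(iii) *In a bipartite planar graph, find a perfect matching or determine that none exists.*

*Proof.* For (i), use §1.1. The potential found consists of sums of edge lengths, which gives integrality.

For (ii), apply the linear-time algorithm for nonnegative planar shortest paths [8] to the reduced lengths.

For (iii), treat each component separately and reject it if its two sides have different sizes. Otherwise direct all edges from one side to the other, use bounds 0 and 1 and supplies +1 and −1, and apply (i). Q.E.D.

**4.3. Nearly planar graphs.** Theorem 3.1 places no condition on how the blocks meet. This permits some nonplanar edges.

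COROLLARY 4.2. *The bound of Theorem 4.1 also holds for a digraph given as a planar digraph together with O(n/log^{3c+2} n) additional edges. In particular, it holds for digraphs given with an embedding in a fixed orientable surface.*

*Proof.* Divide the planar part as before, including the additional edges in the sum that defines the length of missing edges. Break into single directed edges every piece that contains an end of an additional edge as a nonboundary vertex. Treat each of these edges, and each additional edge, as a piece whose two ends are boundary vertices and whose only block is the edge itself.

The size of H increases by O(n/log^c n), so step 4 still takes O(n) expected time. Lemmas 4.1 and 4.2 apply as before; step 5 is unnecessary for a single-edge piece.

On a fixed surface, first make all degrees bounded by splitting vertices along paths of zero-length edges in both directions. A set of O(√n) vertices whose deletion leaves a planar graph can be found in linear time [4]. Take their incident edges as the additional edges. Q.E.D.

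## 5. Conclusions

An arbitrary pseudo-flow in a planar network can be repaired, or shown to be beyond repair, in O(n log log n) expected time. Thus the sorting bound for the uppermost path method does not extend to the feasibility problem, whatever the number of sources and terminals.

Two questions remain. First, the center in step 2 of Algorithm R is chosen at random, and we do not know how to choose a suitable one deterministically within the same time. Second, the factor log log n comes from the computations inside the pieces, chiefly (F5). The computation that joins the pieces already takes linear expected time. We do not know whether the whole problem can be solved in linear time.

## Appendix. A proof of (F2)

Pass to reduced lengths and adjust the initial labels accordingly. In every block with more than one edge, give each column y a private copy y′. If v(y) is the column minimum, give x → y′ length ℓ(x, y) − v(y), and add an edge y′ → y of length v(y).

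All lengths are nonnegative. By Lemma 2.1, the minimum of a row over any interval of columns occurs at the position nearest to the row minimum. It can therefore be found in constant time after applying (F1).

Run Dijkstra's algorithm, treating single edges in the usual way. In a block, the *owner* of a column is the scanned row that gives it the smallest label. Ties go to the row scanned first. By the block inequality, the difference between the labels offered by two rows is monotone along the columns. Hence the owners occur in row order.

When a new row is scanned, the columns it wins form an interval. This interval is at the boundary between the columns owned by earlier rows and those owned by later rows in the row order. Two binary searches find it in O(log² m) time, with the owners kept in a search tree. It contains no scanned column, since the label of a scanned vertex is final.

Keep in a priority queue the maximal intervals of unscanned columns that have a common owner. The key of an interval is its least label. Scanning a row or a column creates only O(1) new intervals, and each interval is removed at most once. There are therefore O(m) queue operations, and the total time is O(m log² m). Q.E.D.
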